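# A Short Proof of Convergence for Cross-Entropy Minimization on a Random Sample

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short proof of the theorem of Kim and Lee (2008) that the minimum cross-entropy distribution function on a random sample converges uniformly to its population counterpart. As in their paper, the population solution is taken to be of exponential form and the moment conditions are not redundant. We write down one feasible weight vector that is close to the importance sampling weights, and observe that the optimal vector is at least as close in cross-entropy. The proof uses no dual problem, estimated multiplier or convergence uniform in a parameter, and it gives almost sure convergence. Consistency of the multiplier follows as a corollary. So does the approximation of a maximum entropy density of exponential form from $n$ uniform draws on $(-M,M)$, provided $M\to\infty$ and $n/M\to\infty$.

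## 1 Introduction

A minimum cross-entropy density is the density closest to a reference density $q$, in the Kullback-Leibler sense, among those with prescribed moments. A constant reference gives the maximum entropy (maxent) density. Kim and Lee (2008) compute such densities by drawing a sample from $q$ and solving the same problem on the sample points. Their main result (their Theorem 4) is that the resulting distribution function converges uniformly, in probability, to the true one.

This reweighting has been studied in several fields. In statistics, Haberman (1984) proved its consistency under the name of minimum discriminant information adjustment. Jourdain and Nguyen (2001) studied it as a Monte-Carlo method, and Zhao and Percival (2017) as a tool of causal inference. Tanaka and Toda (2015) and Arradi-Alaoui (2021) obtained error estimates when the limiting reference distribution already has the prescribed moments.

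The usual proof goes through the dual problem. One shows that the estimated Lagrange multiplier is consistent, which requires control of a random function uniformly in its argument. One then needs a law of large numbers for terms that contain the estimated multiplier and are therefore dependent. Kim and Lee refer the first step to the theory of minimum contrast estimators and only indicate the second.

We show that neither step is needed. Section 2 proves the theorem by comparing the solution with one explicit feasible vector, and then deduces consistency of the multiplier. Section 3 applies the same bounds to maxent densities. Section 4 compares the argument with earlier proofs and credits its ingredients.

## 2 Convergence of Cross-Entropy Minimization on a Sample

Let $q$ be a probability density on $\mathbb R$, let $c:\mathbb R\to\mathbb R^m$ be measurable, and let $d\in\mathbb R^m$ be the vector of prescribed moments. Write $g=c-d$, and let $|\cdot|$ be the Euclidean norm. The population problem is to find the density solving

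$$
\min_p\int p(x)\log\frac{p(x)}{q(x)}\,dx\quad\text{s.t.}\quad\int g(x)p(x)\,dx=0. \tag{1}
$$

Kim and Lee work with a solution of the form

$$
p(x)=\frac1\mu e^{\lambda^{*\prime}g(x)}q(x),\qquad \mu=\int e^{\lambda^{*\prime}g(x)}q(x)\,dx<\infty, \tag{2}
$$

where $\lambda^*$ is the unique minimizer of $\int e^{\lambda'g}q\,dx$. We keep only two consequences of their setting.¹

**(A)** For some $\lambda^*$, the density (2) satisfies the moment conditions: $\int|g|p\,dx<\infty$ and $\int gp\,dx=0$.

**(B)** No moment condition is redundant: if $u'g=0$ almost everywhere on $\{q>0\}$, then $u=0$.

> ¹ Condition (A) is part of saying that (2) solves (1). It also follows, by differentiating under the integral sign, when the minimizer $\lambda^*$ lies in an open set on which $\int e^{\lambda'g}q\,dx$ is finite. Condition (B) follows from uniqueness, since $\lambda^*+u$ would be another minimizer.

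Let $X_1,X_2,\dots$ be i.i.d. with density $q$, and put $g_i=g(X_i)$. Call a probability vector $r=(r_1,\dots,r_n)$ *feasible* if $\sum_i r_ig_i=0$. The sample problem is

$$
\min_{r\text{ feasible}}\ \sum_{i=1}^n r_i\log\frac{r_i}{1/n}. \tag{3}
$$

Write $KL(r,w)=\sum_i r_i\log(r_i/w_i)$, with $0\log0=0$, and

$$
S(\lambda)=\sum_{i=1}^n e^{\lambda'g_i},\qquad w_i(\lambda)=\frac{e^{\lambda'g_i}}{S(\lambda)}.
$$

We first note that the reference weights $1/n$ in (3) can be replaced by any $w(\lambda)$.

**Proposition 1.** *If a feasible vector $r$ exists, then (3) has a unique solution $\hat p$, and for every $\lambda$,*

$$
\tfrac14\|\hat p-w(\lambda)\|_1^2\le KL(\hat p,w(\lambda))\le KL(r,w(\lambda)).
$$

**Proof.** The objective of (3) is continuous and strictly convex on a compact convex set, so $\hat p$ exists and is unique. For every feasible $v$,

$$
KL(v,w(\lambda))=\sum_i v_i\log v_i+\log S(\lambda). \tag{4}
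$$

This differs from the objective of (3) by a constant, which gives the second inequality. The first is a weak form of Pinsker's inequality. With $w=w(\lambda)$, the bound $\log x\ge2(1-x^{-1/2})$ and the Cauchy-Schwarz inequality give

$$
KL(\hat p,w)\ge\sum_i\big(\sqrt{\hat p_i}-\sqrt{w_i}\big)^2\ge\tfrac14\|\hat p-w\|_1^2.\qquad\blacksquare
$$

From now on $w=w(\lambda^*)$. These are the importance sampling weights for $p$. They miss the moment conditions by a vector $b$, which we remove by solving a linear system. Let $h=g/|g|$, with $h=0$ where $g=0$. Put $h_i=h(X_i)$ and

$$
b=\sum_i w_ig_i,\qquad H=\sum_i w_ig_ih_i'.
$$

The matrix $H$ is symmetric. Let $\kappa$ be its smallest eigenvalue.

**Proposition 2.** *If $|b|<\kappa$, then there is a feasible vector with positive entries, and*

$$
\tfrac14\|\hat p-w\|_1^2\le KL(\hat p,w)\le\log\frac{\kappa+|b|}{\kappa-|b|}. \tag{5}
$$

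**Proof.** Put $\delta=|b|/\kappa<1$ and

$$
s_i=w_i\,(1-h_i'H^{-1}b).
$$

Then $\sum_i s_ig_i=b-HH^{-1}b=0$. Since $|h_i|\le1$, we also have $(1-\delta)w_i\le s_i\le(1+\delta)w_i$. Hence $r=s/\sum_i s_i$ is feasible and $0<r_i/w_i\le(1+\delta)/(1-\delta)$. Apply Proposition 1 to this $r$. $\blacksquare$

We can now prove the main theorem, which is Theorem 4 of Kim and Lee with almost sure convergence in place of convergence in probability. Let

$$
\hat P_n(t)=\sum_i\hat p_i\mathbf 1\{X_i\le t\},\qquad P(t)=\int_{-\infty}^tp(x)\,dx.
$$

**Theorem 3.** *Under (A) and (B), with probability one, (3) has a unique solution for all large $n$ and*

$$
\sup_{t\in\mathbb R}|\hat P_n(t)-P(t)|\to0 .
$$

**Proof.** For any fixed $f$ with $\int|f|p\,dx<\infty$, the strong law of large numbers gives

$$
\sum_i w_if(X_i)=\frac{n^{-1}\sum_i e^{\lambda^{*\prime}g_i}f(X_i)}{n^{-1}\sum_i e^{\lambda^{*\prime}g_i}}\ \to\ \int fp\,dx \tag{6}
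$$

almost surely. The entries of $g$ and $gh'$ are bounded by $|g|$, so (A) gives $b\to0$ and $H\to\int gh'p\,dx$. This limit is positive definite by (B), since its quadratic form is $\int_{g\ne0}(u'g)^2|g|^{-1}p\,dx$. Thus $\kappa$ has a positive limit, Proposition 2 applies for all large $n$, and $\|\hat p-w\|_1\to0$.

Let $W_n(t)=\sum_i w_i\mathbf 1\{X_i\le t\}$. Given $k\ge2$, use the continuity of $P$ to choose $t_1,\dots,t_{k-1}$ with $P(t_j)=j/k$. Since $W_n$ and $P$ are distribution functions,

$$
\sup_t|\hat P_n(t)-P(t)|\le\|\hat p-w\|_1+\max_j|W_n(t_j)-P(t_j)|+\frac1k .
$$

The maximum tends to zero by (6), and $k$ is arbitrary. $\blacksquare$

In computation one finds $\hat p$ by minimizing $S(\lambda)$. The next result justifies this and recovers the consistency of the multiplier (Theorem 3 of Kim and Lee).

**Theorem 4.** *If $|b|<\kappa$, then $S$ has a unique minimizer $\hat\lambda_n$ on $\mathbb R^m$, we have $\hat p=w(\hat\lambda_n)$, and*

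$$
|\hat\lambda_n-\lambda^*|\le\frac{\|\hat p-w\|_1}{\kappa-|b|}. \tag{7}
$$

*In particular, under (A) and (B), $\hat\lambda_n\to\lambda^*$ almost surely.*

**Proof.** Since $H$ is nonsingular, the $g_i$ span $\mathbb R^m$, and so $S$ is strictly convex. By Proposition 2, a combination of the $g_i$ with positive coefficients vanishes. Hence $\max_i u'g_i>0$ for every unit vector $u$, and $S(\lambda)\to\infty$ as $|\lambda|\to\infty$. So $S$ has a unique minimizer $\hat\lambda_n$. The equation $\nabla S(\hat\lambda_n)=0$ says that $w(\hat\lambda_n)$ is feasible. Proposition 1 with $\lambda=\hat\lambda_n$ and $r=w(\hat\lambda_n)$ then gives $\hat p=w(\hat\lambda_n)$.

Put $\theta=\hat\lambda_n-\lambda^*$ and $y_i=\theta'g_i$. Since $S(\hat\lambda_n)\le S(\lambda^*)$,

$$
\hat p_i\ge w_ie^{y_i}\ge w_i(1+y_i).
$$

Therefore $\sum_i w_iy_i^+\le\sum_i(\hat p_i-w_i)^+=\frac12\|\hat p-w\|_1$. As $H\theta=\sum_i w_iy_ih_i$, we obtain

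$$
\kappa|\theta|\le|H\theta|\le\sum_i w_i|y_i|=2\sum_i w_iy_i^+-\theta'b\le\|\hat p-w\|_1+|b||\theta| ,
$$

which is (7). Under (A) and (B), its right side tends to zero almost surely by the proof of Theorem 3. $\blacksquare$

## 3 The Monte-Carlo Approximation of a Maxent Density

Now let $q\equiv1$, so that $p=e^{\lambda^{*\prime}g}/\mu$ is the maxent density. Draw $X_1,\dots,X_n$ independently from $U(-M,M)$ and solve (3) on these points. Denote the resulting distribution function and multiplier by $\hat P_{n,M}$ and $\hat\lambda_{n,M}$, and put $\hat\mu=(2M/n)S(\hat\lambda_{n,M})$.

The bounds (5) and (7) hold for any set of points. We can therefore compare the sample solution directly with $p$, without first solving a population problem on $(-M,M)$.

**Proposition 5.** *Suppose (A) and (B) hold with $q\equiv1$. Let $M\to\infty$ and $n/M\to\infty$. Then the sample solutions exist with probability tending to one, and*

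$$
\sup_t|\hat P_{n,M}(t)-P(t)|\xrightarrow{p}0,\qquad
\hat\lambda_{n,M}\xrightarrow{p}\lambda^*,\qquad
\frac{e^{\hat\lambda_{n,M}'g(x)}}{\hat\mu}\xrightarrow{p}p(x)\ \text{ for each }x .
$$

**Proof.** For integrable $\phi$, let $T\phi=(2M/n)\sum_i\phi(X_i)$. If $\phi$ is bounded and has bounded support, then for large $M$ the mean of $T\phi$ is $\int\phi\,dx$ and its variance is at most $(2M/n)\int\phi^2dx\to0$. Such functions are dense in $L^1$, and $E|T\phi|\le\int|\phi|\,dx$ always holds. Hence $T\phi\xrightarrow{p}\int\phi\,dx$ for every integrable $\phi$.

Since $\sum_i w_if(X_i)=T(fp)/T(p)$, the limit (6) holds in probability. Theorems 3 and 4 used the sampling scheme only through (6), so their proofs give existence and the first two limits. Finally, (4) with $v=\hat p$, taken at $\lambda^*$ and at $\hat\lambda_{n,M}$, shows that

$$
\hat\mu=e^{-KL(\hat p,w)}\,T(\mu p).
$$

By (5) this tends to $\mu$ in probability, which gives the third limit. $\blacksquare$

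The conclusion holds along every such sequence $(n,M)$. So for each $\epsilon>0$, each of the three errors is below $\epsilon$ with probability at least $1-\epsilon$ whenever $M\ge K$ and $n\ge KM$, for some $K$. Taking first $M$ large and then $n$ large gives Proposition 5 of Kim and Lee.

The condition $n/M\to\infty$ cannot be dropped. If $M\ge1$ and $n\le CM$, then no draw falls in $[0,1]$ with probability $(1-\frac1{2M})^n\ge e^{-C}$. On that event, every distribution function supported on the sample is at uniform distance at least $(P(1)-P(0))/2>0$ from $P$.

## 4 Comparison with Earlier Proofs and an Example

Written out in full, the argument of Kim and Lee has four steps.

1. Show that the sample problem is solvable and pass to its dual.
2. Prove that the dual minimizer is consistent. The most economical general tool we know is the pair of lemmas in Hjort and Pollard (1993). One turns pointwise convergence of convex functions into locally uniform convergence, and the other locates the minimizer.
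3. Remove $\hat\lambda_n$ from inside the sample averages, using an integrable bound valid near $\lambda^*$.
4. Pass from pointwise to uniform convergence in $t$.

The proof of Theorem 3 keeps step 4, which is Pólya's classical argument. It replaces steps 1 to 3 by identity (4) and the formula for $s_i$. That formula shows both that (3) is solvable and that its solution is near $w$.

The closest earlier argument we know is that of Tanaka and Toda (2015), who also bound the distance between optimal and initial weights by Pinsker's inequality. They assume that the discrete problem is feasible and that $g$ is continuous. They bound the cross-entropy through Fenchel duality and a quadratic minorant of the dual objective, whose coefficient must be bounded below over all directions. Arradi-Alaoui (2021), assuming second moments, controls a similar coefficient by a uniform law of large numbers over the unit sphere. Both papers also obtain rates, which we do not pursue. Our comparison concerns these arguments; we have not examined the proofs of Haberman (1984) or Jourdain and Nguyen (2001).

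An example shows that the analysis of the dual objective has really been removed. Let $q$ be the Student $t$ density with two degrees of freedom, and let $g(x)=x$. Then $\int e^{\lambda x}q\,dx=\infty$ for every $\lambda\ne0$, and $g$ has infinite variance. The tools named in steps 2 and 3 are unavailable. Yet (A) and (B) hold with $\lambda^*=0$, so Theorems 3 and 4 apply.

The individual ingredients are known. Identity (4) is the one underlying the Pythagorean relation of Csiszár (1975). The $s_i$ are linear calibration weights from survey sampling (Deville and Särndal, 1992), in the instrumental form of Estevao and Särndal (2000). Eckstein and Nutz (2022) compare an entropy minimizer with an explicit feasible point in regularized optimal transport. What we add is to calibrate the importance sampling weights with the bounded instrument $g/|g|$ and use the result as the comparison point. Boundedness makes the relative correction small at every sample point at once, using only the first moment that the problem itself requires.

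## 5 Conclusion

When the population solution is of exponential form and the moment conditions are not redundant, the importance sampling weights can be made exactly feasible by a uniformly small relative correction. The minimum cross-entropy weights are at least as close to them, in cross-entropy, as the corrected weights are. The ordinary law of large numbers then gives the convergence theorem of Kim and Lee. Consistency of the multiplier and the Monte-Carlo approximation of maxent densities follow from the same bound.

## References

Arradi-Alaoui, S. (2021). Optimal use of auxiliary information: information geometry and empirical process. arXiv:2107.00563.

Csiszár, I. (1975). I-divergence geometry of probability distributions and minimization problems. *Annals of Probability* 3, 146–158.

Deville, J.-C. and Särndal, C.-E. (1992). Calibration estimators in survey sampling. *Journal of the American Statistical Association* 87, 376–382.

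Eckstein, S. and Nutz, M. (2022). Quantitative stability of regularized optimal transport and convergence of Sinkhorn's algorithm. arXiv:2110.06798.

Estevao, V. M. and Särndal, C.-E. (2000). A functional form approach to calibration. *Journal of Official Statistics* 16, 379–399.

Haberman, S. J. (1984). Adjustment by minimum discriminant information. *Annals of Statistics* 12, 971–988.

Hjort, N. L. and Pollard, D. (1993). Asymptotics for minimisers of convex processes. arXiv:1107.3806.

Jourdain, B. and Nguyen, L. (2001). Minimisation de l'entropie relative par méthode de Monte-Carlo. *Comptes Rendus de l'Académie des Sciences, Série I* 332, 345–350.

Kim, J.-Y. and Lee, J. (2008). An alternative method for estimating and simulating maximum entropy densities. Manuscript, Seoul National University.

Tanaka, K. and Toda, A. A. (2015). Discretizing distributions with exact moments: error estimate and convergence analysis. arXiv:1308.3753.

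Zhao, Q. and Percival, D. (2017). Entropy balancing is doubly robust. *Journal of Causal Inference* 5. arXiv:1501.03571.
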